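# Explore, then repair: the minimax regret of fair online allocation with data of unknown quality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online allocation under a convex long-term fairness penalty when protected attributes are hidden, information must be bought, and the quality of that information is itself unknown. We determine the minimax regret of every finite instance, with any feedback and any prior knowledge, up to subpolynomial factors and an additive $O(\sqrt T)$. The answer is a recursively defined complexity, attained by an algorithm that explores only as much as it can later repair. For semi-algebraic instances, which include the usual fairness penalties, the regret exponent exists, is rational, and is computable. We also show that one-round complexity measures give the wrong exponent, and that no bounded number of hypotheses suffices for the lower bound.

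## 1 Introduction

A platform that allocates job advertisements or housing places may be judged on how its allocations are spread across protected groups, although it does not see who belongs to which group. Molina, Gast, Loiseau and Perchet [1] model this as online allocation with a convex terminal penalty and several paid data sources. They obtain regret $O(\sqrt T)$ when the conditional expectations of utility and attributes given the purchased data are known, and they learn these expectations in two special cases.

This leaves open what to do when nobody knows how good the data are. The decision maker must then pay to learn about the sources, and she does not observe the unfairness she creates meanwhile.

The problem resembles partial monitoring, but its regret is not a sum over rounds. An imbalance created while exploring can be cancelled later, provided she has learned enough to know what to cancel. So the amount she can afford to explore depends on what she will eventually know, which in turn depends on how much she can afford to explore.

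**Our contribution.** We resolve this circularity for all finite instances.

- We define *clusters*, which are sets of distributions that no low-regret algorithm can afford to tell apart. The minimax regret is governed by the smallest tolerance at which every cluster has a common good plan (Theorem 3.1).
- For semi-algebraic instances the regret has a rational, computable exponent (Theorem 3.2). Quantifier elimination does not apply directly, because clusters can be nested to unbounded depth.
- Simpler approaches fail (Section 4). Repair can reduce the regret from $T^{2/3}$ to about $\sqrt T$, certifying a plan can be polynomially cheaper than finding it, and an instance can be polynomially harder than each of its subinstances of bounded size.

**Related work.** Square-root regret for concave terminal objectives is known when outcomes are observed [2, 3]. For additive rewards, finite partial monitoring has four possible rates [4]. Lattimore [5] characterizes additive regret exponents, including for Rustichini's regret, through a one-round information ratio on priors with boundedly many atoms. Foster, Golowich and Han [6] use a one-round constrained coefficient for problems with observed rewards. Kwon and Perchet [7] give the worst-case rates for approaching polytopes under partial monitoring. These works do not give instance-by-instance rates for a terminal penalty on hidden outcomes.

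Our change of measure at a stopping time follows [5]. The merging of clusters resembles the rectangles process of bootstrap percolation [8]. The induction on dimension in Appendix C is inspired by Halupczok's stratifications [9].

## 2 Preliminaries

### 2.1 Model and assumptions

Users $\omega_1,\dots,\omega_T$ are drawn i.i.d. from an unknown law $y$ on a finite set $\Omega$. The decision maker knows $T$ and a nonempty set $Y$ of laws that contains $y$.

There are $K\ge2$ actions. On user $\omega$, action $i$ gives a net reward $u(i,\omega)$, an attribute vector $a(i,\omega)\in\mathbb R^q$, and a signal $c(i,\omega)$ in a finite set $\Sigma$. At round $t$ she chooses a distribution $\pi_t$ on $[K]$ as a function of past actions and signals, draws $i_t\sim\pi_t$, and observes only $c(i_t,\omega_t)$. Her utility is

$$\mathcal U=\sum_{t=1}^T u(i_t,\omega_t)-T\,R\Big(\frac1T\sum_{t=1}^T a(i_t,\omega_t)\Big),$$

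where $R$ is a known convex Lipschitz penalty.

**Relation to source selection.** To recover the model of [1] with finitely many user types, let an action be a rule for choosing a source together with a rule for allocating given the data. Prices are included in $u$. The signal consists of the data and any later feedback.

The set $Y$ encodes prior knowledge. Known conditional expectations, as in [1], make $Y$ a polytope, and no knowledge makes it the whole simplex. An instance is *semi-algebraic* if $Y$ and the graph of $R$ are described by finitely many polynomial inequalities. This covers polyhedral, Euclidean and quadratic penalties, as well as independence assumptions on the noise.

### 2.2 Benchmark and regret

A *plan* is a distribution $\pi$ on $[K]$. Extend $u$ and $a$ bilinearly, and set

$$f(\pi,y)=u(\pi,y)-R(a(\pi,y)),\qquad V(y)=\max_\pi f(\pi,y),\qquad G(\pi,y)=V(y)-f(\pi,y).$$

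The gap $G$ is nonnegative, continuous, and convex in $\pi$. After rescaling, $G\le1$. The offline optimum of [1] is $TV(y)-O(\sqrt T)$. With $\bar\pi=\frac1T\sum_t\pi_t$, define the minimax regret and pseudo-regret

$$\mathrm{Reg}_T=\inf_{\rm alg}\sup_{y\in Y}\big(TV(y)-\mathbb E_y\,\mathcal U\big),\qquad \overline{\mathrm{Reg}}_T=\inf_{\rm alg}\sup_{y\in Y}T\,\mathbb E_y\,G(\bar\pi,y).$$

Realized and expected attributes differ by a martingale with bounded increments, and $R$ is Lipschitz. Hence $|\mathrm{Reg}_T-\overline{\mathrm{Reg}}_T|=O(\sqrt T)$, and we work with $\overline{\mathrm{Reg}}_T$.

## 3 Algorithm and Regret Bounds

### 3.1 Overview of the algorithm

Fix a tolerance $\rho\ge0$ and an information level $\varepsilon>0$, to be thought of as $1/T$. Let $h_i(y)\in\mathbb R^\Sigma$ be the vector of square roots of the signal probabilities of action $i$. For nonempty $B\subseteq Y$, define

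$$\Pi(B)=\{\pi: G(\pi,y)\le\rho\ \ \forall y\in B\},\qquad m_i(B)=\max_{\pi\in\Pi(B)}\pi_i,\qquad D_i(B)=\sup_{y,y'\in B}\|h_i(y)-h_i(y')\|_2^2,$$

with $\max\emptyset=0$. Thus $m_i(B)$ is the largest share of action $i$ that is affordable for someone who ends up knowing only that $y\in B$. About $1/D_i(B)$ plays of $i$ are needed to learn anything within $B$.

**Definition (clusters).** The clusters of depth $0$ are the singletons. A set $B\subseteq Y$ is a cluster of depth $d+1$ if, for every $i\in[K]$, it contains a cluster $B_i$ of depth $d$ with

$$m_i(B_i)\,D_i(B)<\varepsilon. \tag{1}$$

We call the $B_i$ *witnesses*, and we write "$(\rho,\varepsilon)$-cluster" when the parameters matter. A cluster of depth $d$ is also one of depth $d+1$. An *obstruction* is a cluster with $\Pi(B)=\emptyset$.

Condition (1) says that playing $i$ often enough to split $B$ would be unaffordable if the truth lay in $B_i$. Define

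$$\rho_d(\varepsilon)=\sup\{\rho:\text{ there is an obstruction of depth } d\},\qquad \rho_*(\varepsilon)=\sup_d\rho_d(\varepsilon),$$

with $\sup\emptyset=0$. An obstruction remains one when $\rho$ decreases or $\varepsilon$ increases.

### 3.2 Algorithm

Let $\beta=(|\Sigma|+2)\log(T+1)+\log K$ and $\varepsilon=8K\beta/T$, and take any $\rho>\rho_*(\varepsilon)$.

> **Algorithm 1: Explore, then repair**
>
> Start with $B=Y$ and counts $n_1=\dots=n_K=0$.
>
> **Explore.** While $B\neq\emptyset$ and some action $i$ satisfies $n_i+1\le T\,m_i(B')/K$ for every cluster $B'\subseteq B$:
> 1. Play $i$ once and increase $n_i$ by one.
> 2. Let $\hat h_i$ be the vector of square roots of its empirical signal frequencies.
> 3. Remove from $B$ every $y$ with $n_i\|h_i(y)-\hat h_i\|_2^2>\beta$.
>
> **Repair.** Choose $\pi^*\in\Pi(B)$ with $T\pi^*_i\ge n_i$ for all $i$. In the remaining rounds play the distribution proportional to $T\pi^*-n$. If $B=\emptyset$, play arbitrarily.

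### 3.3 Regret bounds

**Theorem 3.1.** *For every instance, Algorithm 1 is well defined and has pseudo-regret at most $1+T\rho$. Consequently*

$$\overline{\mathrm{Reg}}_T\le 1+T\,\rho_*(8K\beta/T). \tag{2}$$

*Conversely, for every $d$, with $\kappa_d=(2K^2)^{-d-1}$,*

$$\overline{\mathrm{Reg}}_T\ge\kappa_d\,T\,\rho_d(\kappa_d^2/T). \tag{3}$$

*Finally, there is a constant $C_K$ such that for all large $T$, with $\kappa=\exp(-C_K\sqrt{\log T})$,*

$$\overline{\mathrm{Reg}}_T\ge\kappa\,T\,\rho_*(\kappa/T). \tag{4}$$

Thus the pseudo-regret is $T\rho_*(1/T)$, up to factors $T^{o(1)}$ inside and outside $\rho_*$. No regularity of $Y$ is needed.

**Theorem 3.2.** *For every semi-algebraic instance there is a rational $\gamma\in[0,1]$ such that*

$$1+\overline{\mathrm{Reg}}_T=T^{\gamma+o(1)},\qquad\text{and hence}\qquad \sqrt T+\mathrm{Reg}_T=T^{\max(\gamma,1/2)+o(1)}.$$

*If the instance is described with algebraic numbers, $\gamma$ can be computed exactly.*

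### 3.4 Sketch of proof

When exploration stops, the confidence set is itself a cluster. It lay inside every earlier confidence set, so every exploratory play was checked against it. This makes repair possible (Appendix A).

For the lower bound, induction on depth shows that a low-regret algorithm behaves almost identically throughout a cluster. Each level loses a constant factor, and a rounding argument reduces the depth to $O(\sqrt{\log T})$ (Appendix B).

For Theorem 3.2 we make $\varepsilon$ infinitesimal, so that clusters become boxes. Growth of a box around one point can be described by a single formula, however many steps it takes. An induction on dimension shows that finitely many rounds of such growth generate every cluster (Appendix C).

## 4 Why Simpler Measures Fail

Two natural alternatives to $\rho_*$ come from the additive theory. One is to balance regret against information in each round, as an information ratio does, which keeps the regret small at all times. The other is the cost of *certifying* a plan, the analogue here of the constrained coefficient of [6]:

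$$\rho_{\rm cert}(\varepsilon)=\sup_{y\in Y}\inf_\pi\sup\Big\{G(\pi,y'):y'\in Y,\ \sum_i\pi_i\|h_i(y)-h_i(y')\|_2^2\le\varepsilon\Big\}.$$

Both can give the wrong exponent. Write $\bar\pi_t$ for the average of $\pi_1,\dots,\pi_t$.

**Proposition 4.1.** *There are two semi-algebraic instances with $R=|\cdot|$ such that:*

1. *In the first, $T\rho_{\rm cert}(1/T)=O(\sqrt T)$, but $\overline{\mathrm{Reg}}_T=\Omega(T^{2/3})$.*
2. *In the second, $\overline{\mathrm{Reg}}_T=O(\sqrt{T\log T})$, but every algorithm has $\sup_y\mathbb E_y\max_{t\le T}t\,G(\bar\pi_t,y)=\Omega(T^{2/3})$.*

The lower bounds in [4, 5] use a number of hypotheses that does not grow with $T$. Here that is impossible.

**Proposition 4.2.** *There is a semi-algebraic instance with $R=|\cdot|$ and $\overline{\mathrm{Reg}}_T\ge T^{5/8-o(1)}$ with the following property. For every $p$ there is $\eta_p>0$ such that replacing $Y$ by any $p$ of its elements, even chosen as a function of $T$, gives minimax pseudo-regret $O(T^{5/8-\eta_p})$.*

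Both propositions are proved in Appendix D.

## 5 Conclusion

Up to subpolynomial factors, the optimal way to buy data of unknown quality is to keep exploring while the exploration can be repaired in every cluster that remains plausible. We do not know whether the $T^{o(1)}$ factor in Theorem 3.2 is polylogarithmic. Our results concern finitely many user types and i.i.d. arrivals, and we make no claim of computational efficiency.

## A Upper Bound: proof of (2)

Since $m_i\le1$, exploration lasts at most $T$ rounds. Suppose it ends with $B\ne\emptyset$. For each $i$, the exit condition gives a cluster $B_i\subseteq B$ with $m_i(B_i)<K(n_i+1)/T$. Also

$$D_i(B)\le\min(2,4\beta/n_i)\le 8\beta/(n_i+1).$$

Thus (1) holds and $B$ is a cluster. Since $\rho>\rho_*(\varepsilon)$, the convex set $\Pi(B)$ is nonempty.

If $i$ was played, the final set $B$ was one of the clusters tested before its last play. Hence $n_i\le Tm_i(B)/K$ for all $i$. For each $i$ take a plan in $\Pi(B)$ attaining $m_i(B)$, and let $\pi^*$ be the average of these $K$ plans. Then $T\pi_i^*\ge n_i$, so the repair step is feasible and gives $\bar\pi\in\Pi(B)$.

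For $n$ samples from a law $p$ on $\Sigma$, the method of types gives $\mathbb P(n\,\mathrm{KL}(\hat p\|p)>\beta)\le(n+1)^{|\Sigma|}e^{-\beta}$. Moreover $\|\sqrt{\hat p}-\sqrt p\|_2^2\le\mathrm{KL}(\hat p\|p)$. By a union bound over $i$ and $n\le T$, the true law is never removed with probability at least $1-1/T$. On that event $G(\bar\pi,y)\le\rho$, so the pseudo-regret is at most $1+T\rho$. Letting $\rho\downarrow\rho_*(\varepsilon)$ proves (2). ∎

## B Lower Bound: proof of (3) and (4)

### B.1 Preliminary lemmas

**Lemma B.1.** *If $\Pi(B)=\emptyset$, then $\Pi(F)=\emptyset$ for some $F\subseteq B$ with $|F|\le K$. If $m>m_i(B)$, then $m_i(F)<m$ for some nonempty $F\subseteq B$ with $|F|\le K$. If $B$ is finite, one can take $m_i(F)=m_i(B)$.*

*Proof.* Apply Helly's theorem in dimension $K-1$ to the compact convex sets $\Pi(\{y\})$, and then to their intersections with $\{\pi_i\ge m\}$. For finite $B$, let $m\downarrow m_i(B)$. ∎

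Fix an algorithm, and let $\mathbb P_y$ be the law of its history.

**Lemma B.2.** *Given caps $m_1,\dots,m_K\ge0$, let $\tau$ be the first round $t$ with $\sum_{s\le t}\pi_{s,i}>Tm_i$ for some $i$, or $T+1$ if there is none. Let $H$ be the history before round $\tau$. The laws of $H$ under $y$ and $y'$ are at total variation distance at most*

$$\Big(T\sum_i m_i\|h_i(y)-h_i(y')\|_2^2\Big)^{1/2}.$$

*Proof.* Write the bound as $\sqrt{2e}$; we may assume $e<1/2$. The conditional laws of round $t$ have Hellinger affinity $1-e_t$, where $e_t=\frac12\sum_i\pi_{t,i}\|h_i(y)-h_i(y')\|_2^2$. Their normalized geometric means define a law on stopped histories, so

$$\sum_H\frac{\sqrt{\mathbb P_y(H)\mathbb P_{y'}(H)}}{\prod_{t<\tau}(1-e_t)}=1.$$

On every path $\sum_{t<\tau}e_t\le e$. So the affinity $A$ of the two laws of $H$ is at least $1-e$, and their distance is at most $\sqrt{1-A^2}\le\sqrt{2e}$. ∎

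Note that $H$ determines $\tau$ and, when $\tau\le T$, also $\pi_\tau$.

### B.2 Proof of (3)

Let $p=\sup_y\mathbb P_y(G(\bar\pi,y)>\rho)$ and $\delta=\sqrt{KT\varepsilon}$. Let $\nu_d$ be the supremum of $\mathrm{TV}(\mathbb P_y,\mathbb P_{y'})$ over pairs in a common cluster of depth $d$, so that $\nu_0=0$.

For a cluster $B'$ of depth $d$ and $y\in B'$, Lemma B.1 and a union bound give

$$\mathbb P_y\big(\bar\pi_i>m_i(B')\big)\le K(p+\nu_d). \tag{5}$$

If $B'$ is an obstruction, they also give $1\le K(p+\nu_d)$.

Let $B$ have depth $d+1$ and witnesses $B_i$. Apply Lemma B.2 with caps $m_i(B_i)$. By (1), the laws of $H$ under elements of $B$ are within $\delta$ of each other.

The event that cap $i$ is exceeded at round $\tau\le T$ is determined by $H$, and it implies $\bar\pi_i>m_i(B_i)$. Comparing with a point of $B_i$ and using (5), its probability under any $y\in B$ is at most $\delta+K(p+\nu_d)$. If no cap is exceeded, $H$ is the entire history. Therefore

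$$\nu_{d+1}\le(K+1)\delta+K^2(p+\nu_d).$$

By induction, $p+\delta+\nu_d\le(2K^2)^d(p+\delta)$.

An obstruction of depth $d$ therefore forces $p+\delta\ge2K\kappa_d$. For $\varepsilon=\kappa_d^2/T$ we have $\delta\le K\kappa_d$, and so $p\ge\kappa_d$. The worst-case pseudo-regret is at least $T\rho p$, which proves (3). ∎

### B.3 Reducing the depth, and proof of (4)

**Lemma B.3.** *Let $\Lambda>1$, $\varepsilon\le1$ and $d\ge1+K\lceil\log_\Lambda(2/\varepsilon)\rceil$. Then $\rho_*(\varepsilon)\le\rho_d(\Lambda\varepsilon)$.*

*Proof.* Let $\ell_i(B)$ be the least integer $\ell\ge0$ with $D_i(B)\le\varepsilon\Lambda^\ell$, and let $|\ell(B)|=\sum_i\ell_i(B)\le d-1$. We claim that every $(\rho,\varepsilon)$-cluster $B$ contains, for each $i$, a $(\rho,\Lambda\varepsilon)$-cluster $B_i'$ of depth $|\ell(B)|$ with $m_i(B_i')<\Lambda^{1-\ell_i(B)}$. This makes $B$ a $(\rho,\Lambda\varepsilon)$-cluster of depth $|\ell(B)|+1$, and so proves the lemma.

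Induct on the original depth. For a singleton take $B_i'=B$. If some witness of $B$ has the same vector $\ell$ as $B$, use the sets supplied for that witness.

Otherwise every witness $B_i$ has $|\ell(B_i)|<|\ell(B)|$, so it is a $(\rho,\Lambda\varepsilon)$-cluster of depth $|\ell(B)|$. Take $B_i'=B_i$. The required bound on $m_i(B_i)$ is trivial if $\ell_i(B)=0$, and follows from (1) otherwise. ∎

Take $\Lambda=e^{\sqrt{\log T}}$, $d=1+K\lceil2\sqrt{\log T}\rceil$ and $\varepsilon=\kappa_d^2/(\Lambda T)$. For large $T$ we have $2/\varepsilon\le T^2$, so Lemma B.3 applies. Together with (3), it gives (4). ∎

## C Rationality of the Exponent: proof of Theorem 3.2

We use standard facts about semi-algebraic sets over real closed fields [10]: Tarski's transfer principle, $C^1$ cell decomposition in families, uniform bounds on finite fibres, and the intermediate and mean value theorems.

### C.1 The exponent exists

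Let $B$ be a cluster of depth $d$, and let $F\subseteq B$ have at most $K$ points. Then $F$ lies in a finite cluster $B'\subseteq B$ of depth $d$, whose size is bounded in terms of $d$ and $K$. Indeed, by Lemma B.1 and the strictness of (1), we can pick at most $K$ points $F_i$ in each witness with $m_i(F_i)D_i(B)<\varepsilon$. Enlarge each $F_i$ inductively, and take the union with $F$.

So the existence of an obstruction of depth $d$ is a first-order condition $\Phi_d(\rho,\varepsilon)$, and $\rho_d$ is semi-algebraic. As $\varepsilon\to0$, either $\rho_d(\varepsilon)=\Theta(\varepsilon^{\alpha_d})$ with $\alpha_d\ge0$ rational, or $\rho_d$ eventually vanishes, in which case set $\alpha_d=\infty$. Let $\alpha=\inf_d\alpha_d$.

For $\eta\in(0,1)$, Lemma B.3 with $\Lambda=\varepsilon^{-\eta}$ gives

$$\rho_d(\varepsilon)\le\rho_*(\varepsilon)\le\rho_d(\varepsilon^{1-\eta})$$

for all $d\ge d(\eta)$ and small $\varepsilon$. Hence $\log\rho_*(\varepsilon)/\log\varepsilon\to\alpha$. Theorem 3.1 now gives the stated asymptotics with $\gamma=\max(0,1-\alpha)$. It remains to show that $\alpha$ is rational or infinite.

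### C.2 Infinitesimal notation and tools

Let $\mathbb F=\mathbb R((\xi^{\mathbb R}))$ be the real closed field of Hahn series with real exponents, where $\xi$ is a positive infinitesimal. Let $v(x)$ be the least exponent of $x$, with $v(0)=\infty$. Then $\mathcal O=\{v\ge0\}$ is the set of elements bounded by a real number. *Definable* means first-order definable in $(\mathbb F,+,\cdot,<,\mathcal O)$.

A *radius* is a convex additive subgroup of $\mathbb F$. Radii are totally ordered by inclusion, so the sum of two radii is the larger one. Because $\mathbb R$ is complete, each radius is $0$, $\mathbb F$, $\{v\ge v(r)\}$ or $\{v>v(r)\}$ for some $r>0$. We may therefore quantify over radii.

A *ball* is a translate of a radius. A *box* is a product of balls $Q=z+I\subseteq\mathbb F^n$, where $I=\mathrm{rad}(Q)$ is a tuple of radii. Any point of a box can serve as its centre. The union of a chain of boxes is a box.

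We use two published results.

**Quantifier elimination [11].** Every definable set is a Boolean combination of conditions $P>0$ and $v(P)\le v(P')$, where $P,P'$ are polynomials over the ring generated by the parameters.

**Preparation [12].** For a semi-algebraic function $\varphi(b,x)$ with $x$ a scalar, there is a finite semi-algebraic partition on each piece of which

$$\varphi(b,x)=|x-\theta(b)|^\lambda A(b)\,U(b,x),$$

with $\lambda\in\mathbb Q$, $\theta$ and $A$ semi-algebraic, and $\frac12<U<\frac32$. This holds over $\mathbb F$ by transfer, treating coefficients as variables.

Call a function *steady* on a set if it vanishes there identically, or if the ratio of any two of its values lies in $[\frac14,4]$. By preparation, there are finite sets $F(b)$, semi-algebraic in $b$, such that $\varphi(b,\cdot)$ is steady on every ball missing $F(b)$. Indeed, take the centres $\theta(b)$ and the boundary points of the pieces. On a ball missing $\theta(b)$, the ratio of two values of $|x-\theta(b)|$ is infinitely close to $1$.

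**Lemma C.1.** *For every definable relation $\psi(z,I)$ between points and tuples of radii, there is a finite set $\mathcal P$ of polynomials such that $\{I:\psi(z,I)\}$ depends only on the signs and valuations of $P(z)$, $P\in\mathcal P$. Moreover, if $E\subseteq\mathbb F_{>0}$ is definable over $\mathbb R\cup\{\xi\}$, then $v(E)$ is a finite union of intervals with rational or infinite endpoints.*

*Proof.* Split into cases according to the four forms of a radius. We obtain formulas $\psi(z,r)$ that depend on the positive tuple $r$ only through $v(r)$. Eliminate quantifiers, expand each polynomial that occurs as $\sum_\mu P_\mu(z)r^\mu$, and let $\mathcal P$ collect the $P_\mu$.

Given two points $z,z'$ and prescribed valuations $e_j$, take $r_j=N_j\xi^{e_j}$ with real $N_1\gg N_2\gg\dots\gg1$. At $z$, each polynomial then has valuation $\min_\mu(v(P_\mu(z))+\langle\mu,e\rangle)$. Its sign is that of $P_\mu(z)$ for the lexicographically largest minimizer $\mu$. The same holds at $z'$, which proves the first claim.

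For the second, apply this computation to the formula "$v(r)\in v(E)$". The $P_\mu$ lie in $\mathbb R[\xi]$, so the nonzero ones have integer valuations. Membership is thus decided by finitely many comparisons of affine functions of $e$ with integer coefficients. ∎

### C.3 A bound on the number of patterns in a box

The point of the next lemma is that $C$ does not depend on $\mathcal P$.

**Lemma C.2.** *Let $Z\subseteq\mathbb F^n$ be semi-algebraic of dimension $s\ge0$. There is an integer $C$ with the following property. For every finite set $\mathcal P$ of polynomials there is a semi-algebraic $Z'\subseteq\mathbb F^n$ of dimension less than $s$ such that, for every box $Q$ missing $Z'$, the pattern $(\operatorname{sign}P(z),v(P(z)))_{P\in\mathcal P}$ takes at most $C$ values on $Z\cap Q$.*

*Proof.* If $s=0$, then $Z$ is finite; take $Z'=\emptyset$. Otherwise put the lower-dimensional cells of $Z$ into $Z'$, and treat each $s$-dimensional $C^1$ cell $M$ separately.

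For $J\subseteq[n]$ of size $s$, let $p_J(z)$ be the $J$-minor of a basis of the tangent space at $z$, and let $M_J=\{p_J\ne0\}$. On $M_J$ the variables $x_J$ are local coordinates. Write $\partial_jx_l$ for the resulting partial derivatives. The fibres of $x_J$ on $M_J$ are finite, with uniformly bounded size. Let $C$ be the sum of these bounds over $M$ and $J$.

*Construction of $Z'$.* Fix $J$ and $j\in J$. For $b\in\mathbb F^{J\setminus j}$, consider the curve $\Gamma_b=\{z\in M_J:z_{J\setminus j}=b\}$. By cell decomposition and preparation, for each $l\in[n]$ there is a finite set $F_l(b)$, semi-algebraic in $b$, such that:

- over each interval of $\mathbb F\setminus F_l(b)$, the curve $\Gamma_b$ is a finite union of $C^1$ graphs over the $x_l$-axis;
- along each such graph, all $P\in\mathcal P$ and all $\partial_jx_{l'}$ are steady over every ball missing $F_l(b)$.

Add $\bigcup_b\prod_lF_l(b)$ to $Z'$, for all $J$ and $j$. This set has dimension at most $s-1$.

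*Choice of coordinates.* Let $Q$ miss $Z'$. It suffices to count patterns on a finite subset of $Z\cap Q$, so we may shrink $Q$ to the form $z^0+\prod_l\mathcal Or_l$ with $r_l\ge0$. Call $J$ *good* at $z\in M_J$ if $r_j\,\partial_jx_l(z)\in\mathcal Or_l$ for all $j\in J$ and all $l$.

Every $z\in M$ has a good $J$. Among the $J$ with $p_J(z)\ne0$, first maximize the number of $j\in J$ with $r_j=0$, and then maximize $|p_J(z)|/\prod_{j\in J,\,r_j>0}r_j$. This $J$ is good by Cramer's rule, which gives $|\partial_jx_l|=|p_{J-j+l}/p_J|$ for $l\notin J$.

*Moving to a fixed fibre.* Let $J$ be good at $z\in Q$, and let $j\in J$ satisfy $\delta:=z_j^0-z_j\ne0$. Put $b=z_{J\setminus j}$. Since $Q$ misses $\prod_lF_l(b)$, some side $Q_l$ misses $F_l(b)$. Let $\zeta$ parametrize the graph through $z$ over $Q_l$.

The chain rule gives $\zeta'_{l'}=\zeta_j'\,\partial_jx_{l'}$ for all $l'$, and $\zeta_l'=1$. Hence $\lambda:=\partial_jx_l(z)\neq0$, and $\lambda\zeta_j'\in[\frac14,4]$ on $Q_l$. Since $J$ is good, $z_l+4\lambda\delta\in Q_l$. By the intermediate and mean value theorems, the graph has a point $z'$ with $z'_j=z^0_j$ and

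$$|z'_{l'}-z_{l'}|\le64\,|\delta\,\partial_jx_{l'}(z)|\in\mathcal Or_{l'}\qquad\text{for all }l'.$$

So $z'\in M_J\cap Q$. By steadiness, $J$ is good at $z'$, and $z'$ has the same pattern as $z$. The other coordinates in $J$ have not moved.

After at most $s$ moves we reach the fibre $\{x_J=z_J^0\}$ of $M_J$. These fibres contain at most $C$ points in total. ∎

### C.4 Merging boxes is a definable process

Let $w$ assign a tuple of radii to each box. Assume that $w$ is definable, that it is increasing under inclusion, and that $\mathrm{rad}_j(Q)\subseteq w_j(Q)$ for all $j$.

A family $\mathcal A$ of boxes *supports* $Q$ if, for every $j$, some $P\in\mathcal A$ satisfies $P\subseteq Q$ and $\mathrm{rad}_j(Q)\subseteq w_j(P)$. Let $\mathcal S$ be the smallest family that contains all points, contains every box it supports, and is closed under unions of chains. Build $\mathcal S$ in transfinite stages, and call the first stage containing a box its *rank*.

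**Proposition C.3.** *The family $\mathcal S$ is definable over the parameters of $w$.*

*Proof.* Say that $Q$ *grows over* $\mathcal A$ if it has a point $z$ with the following property: whenever $z\in Q'\subsetneq Q$, the family $\mathcal A\cup\{Q'\}$ supports some box $Q''$ with $Q'\subsetneq Q''\subseteq Q$.

Let $\mathcal A_0=\emptyset$, and let $\mathcal A_{k+1}$ consist of $\mathcal A_k$ and the boxes that grow over it. Each $\mathcal A_k$ is definable over the parameters of $w$. Inductively $\mathcal A_k\subseteq\mathcal S$: by Zorn's lemma there is a maximal member of $\mathcal S$ between $\{z\}$ and $Q$, and the growth property forces it to be $Q$.

We show that $\mathcal A_k=\mathcal S$ for some $k$. Consider the statement

$$(\ast)\qquad\text{every member of }\mathcal S\text{ that misses }Z\text{ belongs to }\mathcal A_k.$$

It holds for $Z=\mathbb F^n$ and $k=0$. It suffices to pass from $(\ast)$ for a nonempty semi-algebraic $Z$ to $(\ast)$ for a set of smaller dimension, with a larger $k$.

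Take $C$ from Lemma C.2. Call two points $z$ *equivalent* if they agree on the following, for all tuples of radii $I,I'$ and all $0\le c<C$:

- the value of $w(z+I)$;
- whether $\mathcal A_{k+c}\cup\{z+I\}$ supports $z+I'$.

By Lemmas C.1 and C.2, there is a set $Z'$ of smaller dimension such that $Z\cap Q$ meets at most $C$ equivalence classes whenever $Q$ misses $Z'$. So $(\ast)$ for $(Z',k+C)$ follows from the next claim.

*Claim. If $Q\in\mathcal S$ and $Z\cap Q$ meets at most $c\le C$ classes, then $Q\in\mathcal A_{k+c}$.*

The case $c=0$ is $(\ast)$. Assume the claim for some $c<C$, and let $Z\cap Q$ meet $c+1$ classes. Fix $z\in Z\cap Q$, and call the points of $Z$ equivalent to $z$ *twins*. We show that $Q$ grows over $\mathcal A_{k+c}$ from $z$.

Let $z+I\subsetneq Q$. Consider the boxes $P\in\mathcal S$ inside $Q$ that contain a twin and satisfy $\mathrm{rad}(P)\not\subseteq I$. The box $Q$ is one of them. Choose one of least rank. It is not a point. It is not the union of a chain of boxes of lower rank, since some member of the chain would also qualify. So $P$ is supported by boxes $P_1,\dots,P_n\subseteq P$ of lower rank, with $P_j$ serving coordinate $j$.

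Let $z'\in P$ be a twin, and put $I'=I+\mathrm{rad}(P)$. Then $\mathcal A_{k+c}\cup\{z'+I\}$ supports $z'+I'$. Indeed, for each coordinate $j$:

- If $I'_j=I_j$, use $z'+I$.
- If $I'_j=\mathrm{rad}_j(P)$ and $P_j$ contains no twin, then $Z\cap P_j$ meets at most $c$ classes. So $P_j\in\mathcal A_{k+c}$, and we use $P_j$.
- If $I'_j=\mathrm{rad}_j(P)$ and $P_j$ contains a twin $z''$, minimality gives $P_j\subseteq z''+I$. So $I'_j\subseteq w_j(P_j)\subseteq w_j(z''+I)=w_j(z'+I)$, and we use $z'+I$.

Since $z$ is equivalent to $z'$, the family $\mathcal A_{k+c}\cup\{z+I\}$ supports $z+I'$. Finally, $z+I\subsetneq z+I'\subseteq Q$. This proves the claim and the proposition. ∎

### C.5 From boxes back to clusters

Extend $Y$, $G$ and $h=(h_i)_i$ to $\mathbb F$, and consider only finite sets $B$. Lemma B.1 for finite sets holds by transfer. For $\rho>0$, define the radius

$$W_i^\rho(B)=\{\delta:m_i(B)\,\delta^2\in\xi\mathcal O\}.$$

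Let $\Delta_i(B)$ be the radius generated by the differences $h_{i,\sigma}(y)-h_{i,\sigma}(y')$ for $y,y'\in B$ and $\sigma\in\Sigma$.

A *coarse cluster* is a finite $(\rho,N\xi)$-cluster for some real $N>0$. Coarse clusters are generated from singletons by the merging rule with (1) replaced by $\Delta_i(B)\subseteq W_i^\rho(B_i)$. In particular they satisfy $\Delta_i(B)\subseteq W_i^\rho(B)$.

Let $E$ be the set of $\rho>0$ for which some coarse cluster has $\Pi(B)=\emptyset$. By the size reduction of Section C.1, $\rho\in E$ exactly when $\Phi_d(\rho,N\xi)$ holds for some $d$ and $N$. By transfer, $v(\rho_d(N\xi))=\alpha_d$. Therefore

$$\alpha=\inf v(E). \tag{6}$$

Use boxes with one side $Q_0$ for $\rho$ and one side for each pair $(i,\sigma)$. Let $Y(Q)$ be the set of $y\in Y$ whose vector $h(y)$ lies in the latter sides. Let $W_i(Q)$ be the union of $\{0\}$ and the radii $W_i^\rho(B)$, over positive $\rho\in Q_0$ and nonempty finite $B\subseteq Y(Q)$. By Lemma B.1, sets with $|B|\le K$ suffice, so $W_i$ is definable. Put

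$$w_0(Q)=\mathrm{rad}_0(Q),\qquad w_{i,\sigma}(Q)=\mathrm{rad}_{i,\sigma}(Q)+W_i(Q).$$

Proposition C.3 applies. Every $Q\in\mathcal S$ has $\mathrm{rad}_0(Q)=0$.

**Lemma C.4.** *Let $\rho>0$. Then $\rho\in E$ if and only if there are $Q\in\mathcal S$ with $Q_0=\{\rho\}$ and $F\subseteq Y(Q)$ with $|F|\le K$ and $\Pi(F)=\emptyset$.*

*Proof.* For a coarse cluster $B$, the smallest box containing $\{\rho\}\times h(B)$ is supported by the corresponding boxes of its witnesses. By induction it lies in $\mathcal S$. Together with Lemma B.1, this proves the "only if" direction.

For the converse, we prove two statements by induction on the rank of $Q\in\mathcal S$ with $Q_0=\{\rho\}$:

1. $\mathrm{rad}_{i,\sigma}(Q)\subseteq W_i(Q)$, and hence $w_{i,\sigma}(Q)=W_i(Q)$.
2. Every nonempty finite $F\subseteq Y(Q)$ lies in a coarse cluster contained in $Y(Q)$.

Both hold for points, where every $\Delta_i(F)$ is zero, and both pass to unions of chains. Suppose that $Q$ is supported by boxes $P_{i,\sigma}$ of lower rank. Statement 1 follows from

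$$\mathrm{rad}_{i,\sigma}(Q)\subseteq W_i(P_{i,\sigma})\subseteq W_i(Q).$$

For statement 2, enlarge $F$ so that it meets each nonempty $Y(P_{i,\sigma})$. If $\Delta_i(F)\ne0$, it is generated by a single difference, which lies in $W_i(P_{i,\sigma})$ for some $\sigma$. By induction there is a coarse cluster $B_i\subseteq Y(P_{i,\sigma})$ that meets $F$ and satisfies $\Delta_i(F)\subseteq W_i^\rho(B_i)$. If $\Delta_i(F)=0$, let $B_i$ be a singleton in $F$.

Set $B=F\cup B_1\cup\dots\cup B_K$. Since every $B_l$ meets $F$,

$$\Delta_i(B)\subseteq\Delta_i(F)+\sum_l\Delta_i(B_l)\subseteq\max_lW_i^\rho(B_l)\qquad\text{for all }i.$$

So $B$ is a coarse cluster. Statement 2 gives the "if" direction. ∎

By Proposition C.3 and Lemma C.4, $E$ is definable over $\mathbb R\cup\{\xi\}$. By Lemma C.1 and (6), $\alpha$ is rational or infinite.

For algebraic data, quantifier elimination is effective, because the theory in [11] is recursively axiomatized. Compute $\mathcal A_0,\mathcal A_1,\dots$ until two consecutive families coincide. The sequence is then constant, so its value is $\mathcal S$. Lemmas C.4 and C.1 then yield $E$ and $\alpha$. ∎

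## D Examples: proofs of Propositions 4.1 and 4.2

In each example, a user consists of finitely many independent binary variables with the stated means, so $Y$ is semi-algebraic. We take $R=|\cdot|$ and have $V=0$. We omit the rescaling that makes $G\le1$, since it affects only constants. For $\pm1$ signals with means $\mu,\mu'\in[-\frac12,\frac12]$, the squared distance $\|h-h'\|_2^2$ lies between $(\mu-\mu')^2/6$ and $(\mu-\mu')^2/2$.

### D.1 Proof of Proposition 4.1

The parameter is $(\sigma,s)\in\{\pm1\}\times[0,1]$, and $g,b\in\{\pm1\}$.

| Action | Mean reward | Attribute | Mean of the $\pm1$ signal |
|---|---|---|---|
| guess $(g,e)$ | $-s\,\mathbf 1[g\ne\sigma]$ | $e$ | $s/2$ |
| audit $b$ | $0$ | $(b-\sigma)/2$ | $\sigma s/2$ |

The first instance allows only $e=0$, and the second allows $e\in\{-1,0,1\}$. In both, a plan with total audit weight $x$ satisfies

$$G(\pi,(+,s))+G(\pi,(-,s))\ge s(1-x)+x\ge\max(s,x). \tag{7}$$

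*First instance.* If $s>5\sqrt\varepsilon$, audit $\sigma$ excludes the opposite sign and has gap zero on the remaining parameters. If $s\le5\sqrt\varepsilon$, a guess excludes all $s'>10\sqrt\varepsilon$. Hence $\rho_{\rm cert}(\varepsilon)\le10\sqrt\varepsilon$.

Now let $s=\varepsilon^{1/3}$, $\rho=s/3$ and $B=\{(+,s),(-,s)\}$. Guesses have $D_i(B)=0$. Audit $b$ has $D_b(B)\le s^2/2$ and $m_b(\{(-b,s)\})\le\rho$. So $B$ is a cluster of depth $1$, and it is an obstruction by (7). Inequality (3) gives $\overline{\mathrm{Reg}}_T=\Omega(T^{2/3})$.

*Second instance.* Let $L=2\sqrt{\log T}$. With probability at least $1-4/T$, the empirical means of both signals after any number $n\le T$ of samples are accurate within $L/\sqrt n$. Work on this event.

Guess with $e=0$ until the first $n\le T/3$ at which the empirical mean exceeds $2L/\sqrt n$. If there is no such $n$, then $s=O(L/\sqrt T)$, and continuing to guess costs $O(L\sqrt T)$.

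Otherwise $s/2>L/\sqrt n$. Since the test did not stop earlier, the cost so far is at most $sn=O(L\sqrt T)$. Now $n$ audits reveal $\sigma$, and $n$ correct guesses with a suitable $e$ cancel their attribute. Finish with correct guesses and $e=0$, at no further cost.

For the last assertion, take $s=T^{-1/3}$. Apply Lemma B.2 with cap $s/16$ on each audit and cap $1$ on each guess. The laws of $H$ under $(\pm,s)$ are within $1/4$ of each other. At $t=\min(\tau,T)$, inequality (7) shows that $t\,G(\bar\pi_t,(\sigma,s))\ge Ts/32$ for at least one sign $\sigma$. These two events are determined by $H$, so one of them has probability at least $3/8$ under its own sign. ∎

### D.2 Proof of Proposition 4.2

The parameter is $\theta\in[-1,1]$, and $g,e\in\{\pm1\}$.

| Action | Mean reward | Mean attribute | Signal |
|---|---|---|---|
| guess $(g,e)$ | $-\lvert\theta\rvert^3\,\mathbf 1[g\theta<0]$ | $e$ | none |
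| audit | $0$ | $\theta$ | $\pm1$ with mean $\theta^3/2$ |

*The full instance.* For small $\varepsilon$, let $\rho=\varepsilon^{3/8}/3$, $\theta_1=\varepsilon^{1/6}$ and $\theta_{k+1}=(\varepsilon\theta_k/\rho)^{1/6}$. This sequence increases to $(\varepsilon/\rho)^{1/5}\in[\varepsilon^{1/8},1]$.

Put $B_k=\{0,\pm\theta_1,\dots,\pm\theta_k\}$. For the audit, $D(B_k)\le\theta_k^6/2$, and comparing the attributes at $\pm\theta_k$ gives $m(B_k)\le\rho/\theta_k$. By induction, every $B_k$ is a cluster.

The gaps of any plan at $\theta_k$ and $-\theta_k$ sum to at least $\theta_k^3$, which exceeds $2\rho$ for large $k$. So $\rho_*(\varepsilon)\ge\varepsilon^{3/8}/3$, and (4) gives $\overline{\mathrm{Reg}}_T\ge T^{5/8-o(1)}$.

*Subinstances with $p$ parameters.* The intervals $(T^{-3/8-7\eta},\,T^{-3/8-\eta})$, for $\eta=7^{-k}/10$ and $0\le k\le p^2$, are disjoint. Choose one that contains no difference $|\theta^3-\theta'^3|$ between two of the $p$ parameters.

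Make $n=O(T^{3/4+2\eta}\log T)\le T/2$ audits, enough to estimate $\theta^3$ within $T^{-3/8-\eta}/3$ with probability at least $1-1/T$. Let $\hat\theta$ be a parameter consistent with this estimate. By the choice of the interval, $|\theta^3-\hat\theta^3|\le T^{-3/8-7\eta}$.

In the remaining rounds, guess the sign of $\hat\theta$ and mix $e=\pm1$ to produce total attribute $-n\hat\theta$. Since $|\theta-\hat\theta|^3\le4|\theta^3-\hat\theta^3|$, the cost is at most

$$n|\theta-\hat\theta|+T|\theta^3-\hat\theta^3|=O\big(T^{5/8-\eta/3}\log T\big).$$

The failure event adds $O(1)$. The proposition follows with $\eta_p=7^{-p^2}/40$. ∎
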